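\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Fewer feasible sets for robust submodular maximization\\ under matroid constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
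We study the maximization of the minimum of $k$ monotone submodular functions over a matroid on $n$ elements. The best known bi-criteria algorithms reach a $1-\epsilon$ fraction of the optimum with a union of $\ln(k/\epsilon)+O(1)$ feasible sets. We give a polynomial time algorithm that saves an unbounded number of sets whenever $\epsilon=k^{-o(1)}$. For fixed $\epsilon$ it uses $\ln k-(1-o(1))\ln\ln k$ sets. Under partition constraints it uses $\ln k-\ln\ln k+O(1)$ sets, which matches the greedy ratio for the special case of set cover. We also show that, when only function calls are counted, a deterministic algorithm needs just $O(\log k/\log\log k)$ sets and $\tilde O(nk)$ calls. Finally, we prove that no algorithm with polynomially many calls improves this order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Subset selection tasks such as sensor placement and experimental design often come with several measures of quality, one for each quantity being monitored or for each plausible model of the data \citep{krause08}. A useful selection has to do well under all of them. These measures typically have diminishing returns. For $g:2^V\to\RR_+$, write $A+v:=A\cup\{v\}$ and $g_A(v):=g(A+v)-g(A)$. The function $g$ is \emph{monotone} if $g_A(v)\ge0$ always holds, and \emph{submodular} if $g_A(v)\ge g_B(v)$ whenever $A\subseteq B$ and $v\notin B$. The minimum of many such functions cannot be approximated under a hard constraint, so one allows the solution to be a union of several feasible sets. The question is how many are needed.

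This paper makes three contributions: (a) a polynomial time algorithm for arbitrary matroids that goes below $\ln(k/\epsilon)$ sets, (b) an algorithm that uses $o(\log k)$ sets with nearly linearly many calls to each function, at the price of exponential computation between calls, and (c) an unconditional lower bound showing that the order in (b) is optimal. Both algorithms penalize a power of the amount by which each objective falls short. Such a penalty decreases quickly unless one element of the optimum removes most of the shortfall, and that case is an assignment problem whose data are single marginal values.

\subsection{Problem Formulation}

We are given monotone submodular functions $f_1,\dots,f_k:2^V\to\RR_+$ and a matroid $\M=(V,\I)$ with $|V|=n$. Members of $\I$ are called feasible. The problem is
\begin{equation}\label{eq:problem}
\OPT:=\max_{S\in\I}\ \min_{i\in[k]}f_i(S).
\end{equation}
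For $0<\epsilon<1$ we look for $S_1,\dots,S_\ell\in\I$, with $\ell$ small, whose union $S^{\alg}$ satisfies
\begin{equation}\label{eq:goal}
f_i(S^{\alg})\ge(1-\epsilon)\OPT\qquad\text{for all }i\in[k].
\end{equation}
Under \emph{partition constraints}, $V$ is split into parts $P_1,\dots,P_q$ and a feasible set has at most $b_j$ elements in $P_j$. In that case $\ell$ is the factor by which the budgets may be exceeded.

A \emph{function call} evaluates one $f_i$ on one set. A general matroid is given by an independence oracle, and partition constraints are given explicitly. Real arithmetic has unit cost, and $\tilde O$ hides factors polynomial in $\log(nk/\epsilon)$. We assume that $k\ge3$, $n\ge2$ and $\M$ has no loops, and we fix a base $O$ that attains \eqref{eq:problem}. Throughout,
\[
L:=\ln\frac3\epsilon,\qquad \Lambda:=\ln\frac{3k}{\epsilon}.
\]

\subsection{Related Work}\label{sec:related}

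\citet{krause08} solve the bi-criteria problem for a cardinality constraint by guessing $\gamma\approx\OPT$ and maximizing the average of the functions $\min\{f_i,\gamma\}$. For matroids, \citet{anari19} obtain $\lceil\log_2(2k/\epsilon)\rceil$ sets by repeating the greedy algorithm. Our starting point is the main theorem of \citet{pst18}. It gives $\ell=\lceil\log(2k/\epsilon)/\log(2-\delta)\rceil$ sets with $O(\frac{n\ell}{\delta}\log\frac n\delta)$ evaluations of the average per guess, each costing $k$ function calls.

The smallest number of sets we know of in the literature is $\ln(k/\epsilon)+O(1)$, from the randomized continuous algorithm of \citet{anari19}. For a single function, \citet{fk25} give the bound $\lceil\ln(1/\epsilon)\rceil$ and show that $\ln(1/\epsilon)$ is necessary. The ratio $1-1/e-\delta$ for a single function can now be reached deterministically \citep{bf24} and with nearly linearly many queries \citep{terao26}. Used as subroutines, these algorithms derandomize or accelerate the scheme above, but they do not bring its guarantee below $\ln(k/\epsilon)$. Stronger results are known when $k$ is constant \citep{cvz10,bck25} or small compared with a cardinality budget \citep{udwani18,sm25}. In the special case of set cover with $k$ points, the greedy ratio is $\ln k-\ln\ln k+\Theta(1)$ \citep{slavik97}.

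We borrow several ideas. Steering the continuous greedy algorithm \citep{ccpv11} by a linear program with one inequality per function is due to \citet{cvz10}, and is also used by \citet{anari19}. Decreasing thresholds come from \citet{bv14}. Sums of powers are a standard potential in load balancing \citep{awerbuch95}. Solving a small remainder exactly is a known device for set cover \citep{ckw09}. The hidden function in our lower bound is the matroid construction of \citet{bh18}, applied to a Reed--Solomon code.

\subsection{Our Results and Contributions}\label{sec:results}

For a guess $\gamma>0$ and an exponent $p\ge1$, define the \emph{deficit} of objective $i$ and the potential by
\[
d_i(S):=\max\Big\{0,\,1-\frac{f_i(S)}\gamma\Big\},\qquad \Psi_p(S):=\sum_{i\in[k]}d_i(S)^p .
\]
Maximizing the truncated average amounts to minimizing $\Psi_1$. We take $p>1$, and we add a second kind of step. Given $K\subseteq[k]$ and costs $c_{iv}\ge0$, the \emph{assignment problem} is
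\begin{equation}\label{eq:assign}
\min_{\emptyset\ne B\in\I}\ \sum_{i\in K}\ \min_{v\in B}c_{iv}.
\end{equation}
It can be solved without function calls, in time exponential only in $|K|$ (Lemma~\ref{lem:assign}).

The first algorithm uses $p=1+\theta$ with $\theta$ small. Its analysis follows the quantity
\[
\Psi^*(S):=\sum_{i\in[k]}d_i(S)^\theta\cdot\min_{o\in O}d_i(S+o),
\]
which measures what would remain if every objective received its best single element of $O$. The algorithm cannot evaluate $\Psi^*$, but it can control it by following all $nk$ functions $d_i(\cdot+v)$.

\begin{proposition}\label{prop:round}
Let $0<\theta\le1$ and $0<\zeta<1$. There is a randomized procedure $\textsc{Round}(S,\theta,\zeta)$ that runs in time polynomial in $n$, $k$ and $1/\zeta$ and returns a set $B\in\I$. If $\gamma\le\OPT$, then
\begin{align}
e\cdot\EE\,\Psi^*(S\cup B)&\le(1+\zeta)\,\Psi^*(S),\label{eq:round1}\\
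e\cdot\EE\,\Psi_{1+\theta}(S\cup B)+\frac\theta4\,\EE\,\Psi^*(S\cup B)&\le(1+\zeta)\,\Psi_{1+\theta}(S).\label{eq:round2}
\end{align}
\end{proposition}

Thus both quantities shrink by a factor of about $e$ per round, and every round also charges $\Psi^*$ against the potential. After $t$ rounds these charges make the bound on $\Psi^*$ smaller by a further factor of order $\theta t$. We can therefore stop about $\ln(\theta t)$ rounds early and finish with a single assignment. This is Algorithm~\ref{alg:one}.

\begin{algorithm}[h]
\caption{Early Stopping with a Final Assignment}\label{alg:one}
\begin{algorithmic}[1]
\Require a guess $\gamma>0$ and a parameter $M$ with $L\le M\le\Lambda$.
\Ensure feasible sets $S_1,\dots,S_{t+1}$.
\State $\theta\gets1/M$, \ $\mu\gets\Lambda/M$, \ $t\gets\lceil\Lambda-\ln\mu\rceil+7$, \ $S\gets\emptyset$
\For{$\tau=1,\dots,t$}
\State $S_\tau\gets\textsc{Round}(S,\theta,1/t)$, \ $S\gets S\cup S_\tau$
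\EndFor
\State $K\gets\{i: d_i(S)>\epsilon/3\}$, \ $S_{t+1}\gets\emptyset$
\If{$1\le|K|\le\mu$}
\State $c_{iv}\gets1$ if $d_i(S+v)>\epsilon/3$, and $c_{iv}\gets0$ otherwise
\State $S_{t+1}\gets$ an optimal solution of \eqref{eq:assign}
\EndIf
\end{algorithmic}
\end{algorithm}

Together with a binary search on $\gamma$, it gives the following result.

\begin{theorem}\label{thm:poly}
Let $M=L+\ln\ln k$ for a general matroid, and $M=L$ for partition constraints. There is a randomized algorithm, running in time polynomial in $n$, $k$ and $\log(1/\epsilon)$, that returns
\[
\ell=\Big\lceil\Lambda-\ln\frac\Lambda M\Big\rceil+8
\]
feasible sets whose union satisfies \eqref{eq:goal} with probability at least $1-1/(nk)$. For fixed $\epsilon$ this is $\ln k-\ln\ln k+\ln\ln\ln k+O(1)$ in general, and $\ln k-\ln\ln k+O(1)$ for partition constraints.
\end{theorem}

The saving over $\ln(k/\epsilon)$ tends to infinity with $k$ whenever $\epsilon=k^{-o(1)}$. The leading term $\ln k$ cannot be reduced in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section~\ref{sec:hard}). That obstacle concerns computation only, and it disappears when efficiency is measured in function calls. Algorithm~\ref{alg:two} uses a large exponent and alternates threshold greedy with assignment steps.

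\begin{algorithm}[h]
\caption{Alternating Threshold Greedy and Assignment}\label{alg:two}
\begin{algorithmic}[1]
\Require a guess $\gamma>0$ and integers $p\ge2$, $t\ge1$.
\Ensure feasible sets $A_1,B_1,\dots,A_t,B_t$ with union $S$.
\State $S\gets\emptyset$
\For{$\tau=1,\dots,t$}
\State $g(\cdot)\gets\Psi_p(S)-\Psi_p(S\cup\cdot)$, \ $w_0\gets\max_{v\in V}g(\{v\})$, \ $A_\tau\gets\emptyset$
\For{$j=0,1,\dots,\lceil\log_2n\rceil$}
\For{$v\in V\setminus A_\tau$}
\If{$A_\tau+v\in\I$ and $g_{A_\tau}(v)\ge2^{-j}w_0$} $A_\tau\gets A_\tau+v$
\EndIf
\EndFor
\EndFor
\State $B_\tau\gets$ an optimal solution of \eqref{eq:assign} with $K=[k]$ and $c_{iv}=d_i((S\cup A_\tau)+v)^p$
\State $S\gets S\cup A_\tau\cup B_\tau$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pair}
Algorithm~\ref{alg:two} makes $O(nkt\log n)$ function calls. If $\gamma\le\OPT$, its output satisfies $\Psi_p(S)\le k\,(1+p/3)^{-t}$.
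\end{proposition}

\begin{theorem}\label{thm:calls}
For every matroid, a deterministic algorithm with $O(nk\ell\log n\log(nk/\epsilon))$ function calls returns
\[
\ell=2\Big\lceil\frac{4\Lambda}{\ln(1+\Lambda/L)}\Big\rceil
\]
feasible sets whose union satisfies \eqref{eq:goal}. For fixed $\epsilon$ this is $O(\log k/\log\log k)$.
\end{theorem}

The number of calls per set and per guess has the same order as in \citet{pst18} with constant $\delta$, while the number of sets is smaller by a factor of order $\log\log k$. No polynomial number of calls improves this order.

\begin{theorem}\label{thm:lower}
For every integer $a\ge1$ there is $c_a>0$ such that the following holds for all large $k$, with $\ell=\lfloor c_a\ln k/\ln\ln k\rfloor$ and a suitable partition matroid on $n=k^{1+o(1)}$ elements. For every randomized algorithm that makes at most $(nk)^a$ function calls and outputs a union $S$ of $\ell$ feasible sets, there are $k$ objectives with $\OPT>0$ on which $\min_if_i(S)\le\OPT/\ell$ with probability $1-o(1)$.
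\end{theorem}

These improvements are asymptotic. Because of its additive constant, Theorem~\ref{thm:poly} beats $\ln(k/\epsilon)$ only for very large $k$, and it saves at most a constant when $\epsilon\le k^{-\Omega(1)}$. The algorithm of Theorem~\ref{thm:calls} takes time exponential in $k$, and for a general matroid it may make exponentially many independence queries. Section~\ref{sec:hard} describes the hard instances, and Appendix~\ref{sec:appendix} contains all proofs.

\section{Modeling and Hardness Results}\label{sec:hard}

All instances in this section have partition constraints. For these, \eqref{eq:assign} is the facility location program
\[
\min\Big\{\sum_{i,v}c_{iv}z_{iv}\ :\ \sum_vz_{iv}=1,\ \ 0\le z_{iv}\le x_v,\ \ \sum_{v\in P_j}x_v\le b_j,\ \ x\in\{0,1\}^V\Big\}.
\]
So Algorithm~\ref{alg:two} runs in polynomial time apart from solving $t$ explicit integer programs.

\paragraph{Set Cover.}
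We recall the reduction of \citet{krause08}. Let $V$ be a family of subsets of $[k]$ whose smallest cover has size $b$, a value we can guess. Let $\I$ consist of the subfamilies of size at most $b$, and let $f_i(S)$ be $1$ if $S$ covers $i$ and $0$ otherwise. A union of $\ell$ feasible sets satisfying \eqref{eq:goal} is a cover of size at most $\ell b$. Approximating set cover within $(1-\delta)\ln k$ is NP-hard for each fixed $\delta>0$ \citep{ds14}, so the leading term of Theorem~\ref{thm:poly} is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Moreover, for fixed $\epsilon$, any further unbounded saving under partition constraints would improve the ratio of \citet{slavik97} by an unbounded additive term.

\paragraph{A Hidden Codeword.}
We now define the instances of Theorem~\ref{thm:lower}. Put
\[
r=2a+1,\qquad c_a=\frac1{6r(r+2)},\qquad h=2\ell^{\,r+1},\qquad s=rh^2 .
\]
Let $\FF$ be a field whose size $Q$ is a power of two with $(\ln k)^{3r+5}\le Q<2(\ln k)^{3r+5}$, and let $D=\lceil\log_Qk\rceil$. For large $k$ we have $2\le\ell\le\ln k$, $D\le\ln k$ and $\ln Q\le(3r+6)\ln\ln k$. Since $s\ell^{r+1}=4r\ell^{3r+3}$ and $1+r\ell\le2r\ell$, it follows for large $k$ that
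\begin{equation}\label{eq:params}
Q>s\,\ell^{\,r+1}D\ge r+s,\qquad Q^{1+r\ell}\le k .
\end{equation}

Choose distinct points $x_1,\dots,x_r\in\FF$ and a set $X$ of $s$ further points. Let $\Sigma$ be the set of univariate polynomials over $\FF$ of degree less than $D$. The ground set is $V=(\{x_1,\dots,x_r\}\cup X)\times\Sigma$. Its parts are the sets $\{x\}\times\Sigma$, each with budget one. Thus $k\le n\le Q^2k$.

A \emph{codeword} is a polynomial $z(x,y)$ of degree less than $r$ in $x$ and less than $D$ in $y$. The set $\Z$ of codewords has size $Q^{rD}\ge k^r$. By interpolation, any prescription of $z(x,\cdot)\in\Sigma$ at $r$ distinct points $x$ is met by exactly one codeword. Hence the $s$-element sets $E_z:=\{(x,z(x,\cdot)):x\in X\}$ pairwise share fewer than $r$ elements. For $J,\Y\subseteq\Z$ and $S\subseteq V$, write $E_J=\bigcup_{z\in J}E_z$ and
\[
u(S,J):=|S\cup E_J|-(s-2rh)|J|,\qquad
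\rho_\Y(S):=\min\Big\{s,\ \min_{J\subseteq\Y,\ |J|\le h}u(S,J)\Big\}.
\]
Lemma~\ref{lem:rho} shows that $\rho_\Y$ is monotone submodular, and that $\rho_\Y(E_z)$ is small exactly when $z\in\Y$.

There is one objective for each point $y\in\FF$ and matrix $A\in\FF^{r\times\ell}$. Let $A_j$ be the set of entries in row $j$. Let $\Pi_A$ be the set of univariate polynomials $\pi$ of degree less than $r$ with $\pi(x_j)\in A_j$ for all $j\in[r]$. Define
\begin{align*}
H_{y,A}&:=\{(x_j,\sigma): j\in[r],\ \sigma(y)\notin A_j\},\\
T_{y,A}&:=\{(x,\sigma): x\in X,\ \sigma(y)=\pi(x)\text{ for some }\pi\in\Pi_A\},\\
f_{y,A}(S)&:=\min\big\{s,\ s\,|S\cap H_{y,A}|+\rho_\Y(S\cap T_{y,A})\big\}.
\end{align*}
By \eqref{eq:params} there are at most $k$ objectives, and we repeat one of them to have exactly $k$. The hard instances take $\Y=\Z\setminus\{z^*\}$ for a hidden codeword $z^*$. The choices of a solution in the first $r$ parts name at most $\ell^r$ codewords, and some objective sees only elements of those codewords. A good solution therefore has to name $z^*$, while each function call rules out at most $h$ candidates.

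\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Additional proofs}

Call $\phi:2^V\to\RR_+$ a \emph{deficit function} if $\partial_v\phi(S):=\phi(S)-\phi(S+v)$ is nonnegative and nonincreasing in $S$ for every $v\in V$. Equivalently, $\phi(\emptyset)-\phi$ is monotone submodular. Each $d_i$ is a deficit function, and the class is closed under sums and under the shifts $\phi(S\cup\cdot)$. It is also closed under $\phi\mapsto\phi^p$ for $p\ge1$, because $x^p-(x-w)^p$ is nondecreasing in both $x$ and $w$ on $0\le w\le x$. If $\phi(O)=0$, then
\begin{equation}\label{eq:basic}
\sum_{o\in O}\partial_o\phi(S)\ge\phi(S)-\phi(S\cup O)=\phi(S)\qquad\text{for all }S\subseteq V.
\end{equation}
When $\gamma\le\OPT$, we have $d_i(O)=0$ for every $i$.

Let $\mathcal P$ be the convex hull of the indicator vectors of feasible sets. For $y\in[0,1]^V$, let $R_y$ contain each $v$ independently with probability $y_v$. We use three known facts.
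\begin{enumerate}
\item[(F1)] Given $y\in\mathcal P$, one can sample in polynomial time a set $B\in\I$ such that $\EE\,g(B)\ge\EE\,g(R_y)$ for every monotone submodular $g$ \citep{cvz10}. Hence $\EE\,\phi(B)\le\EE\,\phi(R_y)$ for every deficit function $\phi$.
\item[(F2)] If $\phi$ and $\phi'$ are nonincreasing set functions, then $\EE[\phi(R_y)\phi'(R_y)]\ge\EE\,\phi(R_y)\cdot\EE\,\phi'(R_y)$ \citep{harris60}.
\item[(F3)] With independence oracles, weighted matroid intersection takes polynomial time, as does linear optimization over $\mathcal P$ with explicit additional inequalities \citep{schrijver03}.
\end{enumerate}

\begin{lemma}\label{lem:assign}
With $m=|K|$, problem \eqref{eq:assign} can be solved in time $m^m\,\mathrm{poly}(n,m)$ for any matroid, and in time $3^m\,\mathrm{poly}(n,m)$ for partition constraints.
\end{lemma}

\begin{proof}
A solution partitions $K$ into classes that are served by distinct elements. We try all of the at most $m^m$ partitions. For each one, give the pair $(C,v)$ of a class and an element the cost $\sum_{i\in C}c_{iv}$. We need a cheapest set of pairs that contains each class once and whose elements are distinct and form a feasible set. This is weighted matroid intersection between a partition matroid and a parallel extension of $\M$.

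For partition constraints we use dynamic programming over the elements, listed part by part. A state records the objectives already served and the number of elements used in the current part. The next element is either skipped or given a subset of the unserved objectives. There are $3^m$ pairs of disjoint subsets of $K$.
\end{proof}

Say that a run with guess $\gamma$ \emph{succeeds} if the union $S$ of its sets has $d_i(S)\le\epsilon/3$ for all $i$. This can be checked with $k$ calls. As in \citet{anari19}, singleton values locate the scale of $\OPT$.

\begin{lemma}\label{lem:search}
There is a search that uses $O(\log(nk/\epsilon))$ runs and $nk$ further calls. If all of its runs with $\gamma\le\OPT$ succeed, it returns a set satisfying \eqref{eq:goal}, which is empty or is the output of one run.
\end{lemma}

\begin{proof}
Take $i$ with $f_i(O)=\OPT$, and let $w=\max_{o\in O}f_i(\{o\})$. Then $w\le\OPT\le nw$. Sort the positive values $f_j(\{v\})$ over all $j$ and $v$. Add $0$ to the list as a success and $\infty$ as a failure. Binary search finds consecutive entries $\gamma_1<\gamma_2$ with success at $\gamma_1$ and failure at $\gamma_2$. Since $w$ is in the list and $w\le\OPT<\gamma_2$, we have $w\le\gamma_1$, and so $\OPT\le n\gamma_1$. If $\gamma_1=0$, return $\emptyset$.

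Otherwise bisect $[\gamma_1,2n\gamma_1]$, keeping the lower end successful and the upper end above $\OPT$, until the length is at most $\epsilon\gamma_1/2$. The lower end is then at least $\OPT/(1+\epsilon/2)$. Its output has value at least $(1-\epsilon/3)(1-\epsilon/2)\OPT\ge(1-\epsilon)\OPT$ in every objective.
\end{proof}

The next lemma is the continuous greedy algorithm for several functions. We retain the slack in \eqref{eq:basic} for one distinguished function.

\begin{lemma}\label{lem:cg}
Let $\mathcal F$ be a finite family of deficit functions and $\Phi$ another deficit function, all vanishing at $O$, and let $0<\xi<1$. Define
\[
\mathrm{sl}(z):=\EE\Big[\sum_{o\in O}\partial_o\Phi(R_z)-\Phi(R_z)\Big]\ge0.
\]
In time polynomial in $n$, $|\mathcal F|$ and $1/\xi$, and without knowing $O$, one can compute $y\in\mathcal P$ such that, with probability at least $1-\xi$,
\begin{align}
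\EE\,\phi(R_y)&\le(1/e+\xi)\,\phi(\emptyset)\qquad\text{for all }\phi\in\mathcal F,\label{eq:cg1}\\
\EE\,\Phi(R_y)&\le(1/e+\xi)\,\Phi(\emptyset)-\frac1e\min_{0\le z\le y}\mathrm{sl}(z).\label{eq:cg2}
\end{align}
\end{lemma}

\begin{proof}
Put $N=\lceil2n^2/\xi\rceil$, $\kappa=\xi/(8n)$ and $y^0=0$. In step $j=0,\dots,N-1$, for each $\phi\in\mathcal F\cup\{\Phi\}$ and $v\in V$, compute estimates $\hat\phi$ of $\EE\,\phi(R_{y^j})$ and $\hat\phi_v$ of $\EE\,\partial_v\phi(R_{y^j})$. The random variables involved lie in $[0,\phi(\emptyset)]$. By Hoeffding's inequality, polynomially many samples make all estimates in all steps accurate to within $\kappa\phi(\emptyset)$, with probability at least $1-\xi$. Let $x^j$ solve
\[
\max\Big\{\sum_vx_v\hat\Phi_v\ :\ x\in\mathcal P,\quad\sum_vx_v\hat\phi_v\ge\hat\phi-2n\kappa\,\phi(\emptyset)\ \text{ for all }\phi\in\mathcal F\Big\},
\]
or let $x^j=0$ if this program is infeasible. Set $y^{j+1}_v=y^j_v+(1-y^j_v)x^j_v/N$, and output $y=y^N$. Since $0\le y\le\frac1N\sum_jx^j$, the output always lies in $\mathcal P$.

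Suppose that all estimates are accurate. By \eqref{eq:basic}, the indicator vector of $O$ is feasible in each program. Passing from the estimates to the true values and using $4n\kappa=\xi/2$, we get
\[
\sum_vx^j_v\,\EE\,\partial_v\phi(R_{y^j})\ge\EE\,\phi(R_{y^j})-\frac\xi2\phi(\emptyset)\qquad(\phi\in\mathcal F).
\]
Comparing the objective value of $x^j$ with that of $O$ gives the same inequality for $\Phi$, with $\mathrm{sl}(y^j)$ added on the right.

The set $R_{y^{j+1}}$ is distributed as the union of $R_{y^j}$ and an independent copy of $R_{x^j/N}$. The latter equals $\{v\}$ with probability at least $(x^j_v/N)(1-n/N)$. Therefore
\begin{align*}
\EE\,\phi(R_{y^{j+1}})&\le\EE\,\phi(R_{y^j})-\frac1N\sum_vx_v^j\,\EE\,\partial_v\phi(R_{y^j})+\frac{n^2}{N^2}\phi(\emptyset)\\
&\le\Big(1-\frac1N\Big)\EE\,\phi(R_{y^j})+\frac\xi N\phi(\emptyset),
\end{align*}
and for $\Phi$ we may also subtract $\mathrm{sl}(y^j)/N$ from the last line. Unrolling these recurrences proves \eqref{eq:cg1} and \eqref{eq:cg2}, because $(1-1/N)^N\le1/e\le(1-1/N)^{N-1}$ and $y^j\le y$.
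\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Write $\phi_i=d_i(S\cup\cdot)$ and $\delta_i=d_i(S)$. We omit the objectives with $\delta_i=0$, which contribute nothing. The procedure applies Lemma~\ref{lem:cg} with $\xi=\zeta/6$ and $\Phi=\sum_i\phi_i^{1+\theta}$, where $\mathcal F$ consists of all functions $\phi_i$ and $\phi_i(\cdot+v)$ for $v\in V$. It then rounds $y$ to $B$ by (F1).

Assume $\gamma\le\OPT$, and fix a vector $y$ that satisfies \eqref{eq:cg1} and \eqref{eq:cg2}. Define
\[
\alpha_i=\frac{\EE\,\phi_i(R_y)}{\delta_i},\qquad
\beta_i=\delta_i^\theta\min_{o\in O}\EE\,\phi_i(R_y+o),\qquad
\Delta=(1+e\xi)\,\Phi(\emptyset)-e\cdot\EE\,\Phi(R_y).
\]
Using $\phi_i(B)\le\delta_i$, then (F1) and \eqref{eq:cg1} for the functions $\phi_i(\cdot+o)$, we obtain
\begin{equation}\label{eq:beta}
\EE\,\Psi^*(S\cup B)\le\sum_i\delta_i^\theta\min_{o\in O}\EE\,\phi_i(B+o)\le\sum_i\beta_i\le(1/e+\xi)\,\Psi^*(S).
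\end{equation}

We now bound $\Delta$ from below in two ways. If $0\le x'\le x\le\delta_i$ and $x>0$, then concavity of $x\mapsto x^\theta$ and $x^{\theta-1}\ge\delta_i^{\theta-1}$ give
\[
x^{1+\theta}-x'^{\,1+\theta}=(x-x')x^\theta+x'(x^\theta-x'^{\,\theta})\ge(x-x')x^\theta+\theta\,\delta_i^{\theta-1}(x-x')x'.
\]
This also holds for $x=0$. Take $x=\phi_i(R)$ and $x'=\phi_i(R+o)$, sum over $o\in O$, and apply \eqref{eq:basic} to $\phi_i$. For every set $R$ this yields
\[
\sum_{o\in O}\partial_o\big(\phi_i^{1+\theta}\big)(R)-\phi_i(R)^{1+\theta}\ge\theta\,\delta_i^{\theta-1}\sum_{o\in O}\partial_o\phi_i(R)\cdot\phi_i(R+o).
\]
Both factors in the last sum are nonincreasing in $R$. For $0\le z\le y$, (F2) and \eqref{eq:basic} therefore give
\begin{align*}
\mathrm{sl}(z)&\ge\theta\sum_i\delta_i^{\theta-1}\sum_{o\in O}\EE\,\partial_o\phi_i(R_z)\cdot\EE\,\phi_i(R_z+o)\\
&\ge\theta\sum_i\delta_i^{\theta-1}\,\EE\,\phi_i(R_z)\cdot\min_{o\in O}\EE\,\phi_i(R_z+o)\ \ge\ \theta\sum_i\alpha_i\beta_i .
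\end{align*}
By \eqref{eq:cg2}, we conclude that
\begin{equation}\label{eq:D1}
\Delta\ge\theta\sum_i\alpha_i\beta_i .
\end{equation}
For the second bound, note that $\EE\,\phi_i(R_y)^{1+\theta}\le\alpha_i\delta_i^{1+\theta}$ and $\beta_i\le\delta_i^{1+\theta}$. Also $1+e\xi-e\alpha_i\ge0$ by \eqref{eq:cg1}. Hence
\begin{equation}\label{eq:D2}
\Delta\ge\sum_i(1+e\xi-e\alpha_i)\,\delta_i^{1+\theta}\ge\sum_i(1-e\alpha_i)\,\beta_i .
\end{equation}
Adding $e/\theta$ times \eqref{eq:D1} to \eqref{eq:D2} gives $\sum_i\beta_i\le(1+e/\theta)\Delta\le4\Delta/\theta$. With (F1) for $\Phi$ and with \eqref{eq:beta}, this shows that
\[
e\cdot\EE\,\Psi_{1+\theta}(S\cup B)+\frac\theta4\EE\,\Psi^*(S\cup B)\le e\cdot\EE\,\Phi(R_y)+\Delta=(1+e\xi)\,\Psi_{1+\theta}(S).
\]

So, conditioned on any such $y$, both \eqref{eq:round1} and \eqref{eq:round2} hold with $1+e\xi$ in place of $1+\zeta$. For any other $y$ they hold with $3$ in its place, since $\Psi^*\le\Psi_{1+\theta}$ and both functions are nonincreasing. The second case has probability at most $\xi$, and $1+e\xi+3\xi\le1+\zeta$.
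\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
An iteration evaluates all $k$ objectives on $O(n\log n)$ sets, which gives the number of calls. Fix an iteration. Let $S$ be the current set at its start, and write $A=A_\tau$, $B=B_\tau$ and $S'=S\cup A$. We first use the exchange argument of \citet{fnw78} to show that
\begin{equation}\label{eq:greedy}
\sum_{o\in O}g_A(o)\le3g(A).
\end{equation}
The first element added has gain $w_0$, so $g(A)\ge w_0$. An element outside the span of $A$ was rejected in the last pass, so its marginal value is at most $w_0/n$. Such elements contribute at most $g(A)$ in total.

Let $a_1,a_2,\dots$ be the elements of $A$ in order of insertion. Order the elements of $O$ in the span of $A$ as $o_1,o_2,\dots$, by the length of the shortest prefix of $A$ that spans them. Since $O$ is independent, there are at most $|A|$ of them, and $o_j$ is not spanned by $a_1,\dots,a_{j-1}$. Suppose that $a_j$ was inserted at threshold $w$. Either $w=w_0$, or $o_j$ was eligible and was rejected in the pass with threshold $2w$. In both cases $g_A(o_j)\le2w$, which is at most twice the gain of $a_j$. Summing over $j$ proves \eqref{eq:greedy}.

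Now let $\gamma\le\OPT$ and $m_i=\min_{o\in O}d_i(S'+o)$. Convexity of $x\mapsto x^p$ gives
\[
d_i(S')^p-d_i(S'+o)^p\ge p\,d_i(S'+o)^{p-1}\,\partial_od_i(S')\ge p\,m_i^{p-1}\,\partial_od_i(S').
\]
By \eqref{eq:basic}, $\sum_{o\in O}\partial_od_i(S')\ge d_i(S')\ge m_i$. Summing over $o$ and $i$ and using \eqref{eq:greedy}, we get $3g(A)\ge p\sum_im_i^p$. The sum $\sum_im_i^p$ is the cost of $O$ in the assignment problem, so the choice of $B$ implies
\[
\Psi_p(S'\cup B)\le\sum_i\min_{v\in B}d_i(S'+v)^p\le\sum_im_i^p\le\frac3p\,g(A)\le\frac3p\big(\Psi_p(S)-\Psi_p(S'\cup B)\big).
\]
Each iteration therefore divides the potential by at least $1+p/3$. Initially $\Psi_p(\emptyset)\le k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
Both choices of $M$ satisfy $1<L\le M\le\Lambda$, so $1\le\mu\le\Lambda$. Run Algorithm~\ref{alg:one} with $0<\gamma\le\OPT$, and let $U_\tau=S_1\cup\dots\cup S_\tau$. Put $\lambda=e/(1+1/t)$ and
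\[
G_\tau=\lambda^\tau\,\EE\,\Psi_{1+\theta}(U_\tau),\qquad G^*_\tau=\lambda^\tau\,\EE\,\Psi^*(U_\tau).
\]
Proposition~\ref{prop:round} gives $G^*_{\tau+1}\le G^*_\tau$ and $G_{\tau+1}+\frac{\theta}{4e}G^*_{\tau+1}\le G_\tau$. Summing the second inequality and using the first, we obtain
\[
G_t+\frac{\theta t}{4e}\,G^*_t\le G_0\le k .
\]

Let $\eta=(\epsilon/3)^{1+\theta}$. Since $\theta L\le1$, we have $\epsilon/3\le e\eta$. The choice of $t$ gives
\[
k\lambda^{-t}\le ke^{1-t}\le\frac\epsilon3\,\mu e^{-6}\le\mu e^{-5}\eta .
\]
Also $t\ge\Lambda-\ln\Lambda\ge\Lambda/2$, so $\theta t\ge\mu/2$. Consequently,
\[
\EE\,\Psi_{1+\theta}(U_t)\le e^{-5}\mu\eta,\qquad\EE\,\Psi^*(U_t)\le8e^{-4}\eta .
\]
By Markov's inequality, with probability at least $1-e^{-5}-8e^{-4}>3/4$ we have both $\Psi_{1+\theta}(U_t)\le\mu\eta$ and $\Psi^*(U_t)\le\eta$. The first bound implies $|K|\le\mu$. The second implies, for every $i$,
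\[
\Big(\min_{o\in O}d_i(U_t+o)\Big)^{1+\theta}\le\Psi^*(U_t)\le(\epsilon/3)^{1+\theta}.
\]
If $K$ is empty, the run succeeds. Otherwise $O$ has cost zero in the final assignment problem. Then so does $S_{t+1}$, and again the run succeeds.

We repeat each run requested by Lemma~\ref{lem:search} independently $O(\log(nk/\epsilon))$ times and keep a successful output if there is one. By a union bound, the hypothesis of that lemma holds with probability at least $1-1/(nk)$. The result is a union of $t+1=\ell$ feasible sets.

It remains to bound the time of the assignment step, which is performed only when $|K|\le\mu\le1+(\ln k)/M$. For partition constraints, $3^\mu\le3^{1+\ln k}=k^{O(1)}$. For a general matroid, $M\ge1+\ln\ln k\ge\ln(1+\ln k)\ge\ln\mu$, so $\mu\ln\mu\le\ln\mu+\ln k$ and $\mu^\mu=k^{O(1)}$. By Lemma~\ref{lem:assign}, the time is polynomial in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calls}}

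\begin{proof}
Run Algorithm~\ref{alg:two} with $p=\lceil3\Lambda/L\rceil$ and $t=\lceil4\Lambda/\ln(1+\Lambda/L)\rceil$. Then $\ln k+pL\le\ln k+L+3\Lambda=4\Lambda$. If $\gamma\le\OPT$, Proposition~\ref{prop:pair} gives
\[
\max_id_i(S)^p\le\Psi_p(S)\le k\,(1+\Lambda/L)^{-t}\le ke^{-4\Lambda}\le e^{-pL}=(\epsilon/3)^p,
\]
so the run succeeds with $2t$ sets. Lemma~\ref{lem:search} and the call count of Proposition~\ref{prop:pair} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the notation of Section~\ref{sec:hard}. The first lemma is a special case of the construction of \citet{bh18}, and we include its short proof.

\begin{lemma}\label{lem:rho}
For every $\Y\subseteq\Z$, the function $\rho_\Y$ is nonnegative, monotone and submodular. If $z\notin\Y$, then $\rho_\Y(E_z)=s$. If $J\subseteq\Y$ and $|J|\le h$, then $\rho_\Y(E_J)\le2rh|J|$.
\end{lemma}

\begin{proof}
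We have $u(S,J)=u(\emptyset,J)+|S\setminus E_J|$ and $s|J|-r\binom{|J|}2\le|E_J|\le s|J|$. Hence
\begin{equation}\label{eq:u}
rh|J|\le u(\emptyset,J)\le2rh|J|\qquad\text{whenever }|J|\le2h.
\end{equation}
This proves nonnegativity and the last claim, and monotonicity is clear. If $z\notin J$ and $|J|\le h$, then $u(E_z,J)\ge rh|J|+s-r|J|\ge s$, which proves the claim about $E_z$.

For submodularity, take $S,S'\subseteq V$. If $\rho_\Y(S)=s$ or $\rho_\Y(S')=s$, then $\rho_\Y(S)+\rho_\Y(S')\ge\rho_\Y(S\cup S')+\rho_\Y(S\cap S')$ by monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Since $(S\cap S')\cup E_{J\cap J'}$ is contained in $(S\cup E_J)\cap(S'\cup E_{J'})$,
\[
\rho_\Y(S)+\rho_\Y(S')=u(S,J)+u(S',J')\ge u(S\cup S',J\cup J')+u(S\cap S',J\cap J').
\]
The second term on the right is at least $\rho_\Y(S\cap S')$. The first is at least $\rho_\Y(S\cup S')$: this holds by definition if $|J\cup J'|\le h$, and otherwise \eqref{eq:u} shows that the term is at least $rh^2=s$.
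\end{proof}

It follows that every $f_{y,A}$ is nonnegative, monotone and submodular.

\begin{lemma}\label{lem:gap}
If $\Y=\Z\setminus\{z^*\}$, then $\OPT=s$. Moreover, every union $S$ of $\ell$ feasible sets has an associated set $J_S\subseteq\Z$, independent of $z^*$ and of size at most $\ell^r$, such that $z^*\notin J_S$ implies $\min_{y,A}f_{y,A}(S)\le s/\ell$.
\end{lemma}

\begin{proof}
Consider the feasible set that takes $(x,z^*(x,\cdot))$ from every part. If it meets $H_{y,A}$, its value under $f_{y,A}$ is $s$. Otherwise $z^*(\cdot,y)\in\Pi_A$, so $E_{z^*}\subseteq T_{y,A}$, and its value is $s$ by Lemma~\ref{lem:rho}.

Now let $S$ have at most $\ell$ elements in each part. For each $j\in[r]$, choose $\sigma_{j1},\dots,\sigma_{j\ell}\in\Sigma$ so that the list includes every $\sigma$ with $(x_j,\sigma)\in S$. Let $J_S$ consist of the codewords $z$ with $z(x_j,\cdot)\in\{\sigma_{j1},\dots,\sigma_{j\ell}\}$ for all $j$. Then $|J_S|\le\ell^r\le h$.

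For $(x,\sigma)\in S\setminus E_{J_S}$ with $x\in X$, and for $z\in J_S$, the polynomial $\sigma-z(x,\cdot)$ is nonzero and has fewer than $D$ roots. There are at most $s\ell\cdot\ell^r$ such polynomials, so by \eqref{eq:params} some $y\in\FF$ is a root of none. Let $A$ be the matrix with entries $\sigma_{jm}(y)$. Then $S\cap H_{y,A}=\emptyset$. By interpolation, each $\pi\in\Pi_A$ equals $z(\cdot,y)$ for some $z\in J_S$. The choice of $y$ therefore gives $S\cap T_{y,A}\subseteq E_{J_S}$. If $z^*\notin J_S$, Lemma~\ref{lem:rho} yields
\[
f_{y,A}(S)\le\rho_\Y(E_{J_S})\le2rh\,\ell^r=s/\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the random choices of the algorithm and run it on the instance with $\Y=\Z$. For each call $f_{y,A}(R)$, choose a set $J$ attaining the inner minimum in $\rho_\Z(R\cap T_{y,A})$ and mark its codewords. Also mark the codewords of $J_S$, where $S$ is the output. At most $((nk)^a+1)h=k^{2a+o(1)}$ codewords are marked.

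Suppose that $z^*$ is unmarked. Removing it from $\Y$ leaves each chosen minimizer available, so none of the answers changes. The algorithm therefore returns the same set $S$ on the instance $\Y=\Z\setminus\{z^*\}$. By Lemma~\ref{lem:gap}, this set has value at most $\OPT/\ell$ there.

Since $|\Z|\ge k^{2a+1}$, a uniformly random $z^*$ is unmarked with probability $1-o(1)$. Averaging over the random choices of the algorithm gives a single $z^*$ for which the output has value at most $\OPT/\ell$ with probability $1-o(1)$.
\end{proof}

\end{document}
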